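\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}

\title{\textbf{Sharp guarantees against a communicating coalition in the Showcase Showdown game}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the $n$-player \emph{Showcase Showdown}, suppose that one player spins in private while his rivals pool their observations and spin in any order they like. We prove that, for every wheel, he can secure an expected share $\frac2n(1-\frac1n)^{n-1}$ of the prize, ties being split equally. This is more than $2/e$ of the fair share $1/n$. The bound is best possible for each $n$ if the first spin may use a different wheel, and asymptotically best possible with a single wheel. In the worst case, a symmetric Nash equilibrium strategy secures a fraction of the fair share that tends to $0.587\ldots$ For the uniform wheel, the best guarantee is $\frac1n-\frac{\ln n}{en^2}+O(n^{-2})$.
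\end{abstract}

\section{Introduction}

The Showcase Showdown comes from the television show ``The Price is Right''. Contestants spin a wheel and add up the results, trying to finish with the largest total that does not exceed one dollar. In the mathematical version there are $n$ players, and each may spin as often as he wishes. When they play simultaneously, symmetry suggests that each deserves $1/n$ of the prize. How much of this can a player keep if all the others work together and show each other their results?

The televised game was analyzed by Coe and Butterworth \cite{Coe} and by Tenorio and Cason \cite{Tenorio}. Mazalov and Ivashko \cite{Mazalov} found the equilibrium of a simultaneous game with $n$ players and unlimited spins, uniform on $[0,1]$. Zhao \cite{Zhao} studied the sequential game, including replies to rivals who depart from equilibrium.

Our starting point is the work of Bay\'on, Fortuny Ayuso, Grau, Oller-Marc\'en and Ruiz \cite{Bayon}. In the sequential three-player game, where earlier scores are visible, they exhibit coalitions that lower the outsider's winning probability from $0.3893$ to $0.3867$, and from $0.3248$ to $0.3226$. In the simultaneous zero-sum game they compute a Nash threshold $\gamma_n$, and conjecture that it guarantees the equilibrium payoff against any coalition. They also propose the study of other wheels. Their conjecture concerns rivals who cannot see each other's spins, and we do not address it. We ask how much of such a guarantee survives when the rivals do see them and the wheel is arbitrary.

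Games between a team and one adversary were studied by von Stengel and Koller \cite{vSK}, and with communication inside the team by Celli and Gatti \cite{Celli}. Ge, Wang, Li and Jin \cite{Ge} show that an equal share cannot be secured in general symmetric games. Stopping contests driven by Brownian motion were introduced by Seel and Strack \cite{Seel}. They were extended to random starting points by Feng and Hobson \cite{Feng}, and to a continuum of players by Nutz and Zhang \cite{Nutz}. We know of no earlier sharp guarantee against communicating rivals in these contests or in the Showcase Showdown.

Write
\[
v_n=\frac2n\Bigl(1-\frac1n\Bigr)^{n-1},\qquad
\kappa=\frac1e+\int_1^\infty\frac{e^{-\lambda}}{\lambda}\,d\lambda=0.587\ldots
\]
Our results concern a player who spins in private, against $n-1$ rivals who share all their information and choose the order of their spins.
\begin{itemize}
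\item[(A)] For every wheel, he can secure an expected share $v_n>2/(en)$ (Proposition \ref{p:lower}).
\item[(B)] If the first spin may use its own wheel, $v_n$ cannot be improved for any $n$ (Proposition \ref{p:two}). With a single wheel and $n\ge3$, it cannot be improved by more than a factor $e^{1/(8(n-2))}$, so the constant $2/e$ remains sharp (Proposition \ref{p:one}).
\item[(C)] Every symmetric Nash equilibrium strategy secures $(\kappa-o(1))/n$. The constant $\kappa$ is sharp, even for a single wheel with two values (Propositions \ref{p:nash} and \ref{p:nashsharp}).
\item[(D)] For the uniform wheel, no strategy secures $1/n$ when $n\ge3$. The best guarantee is $\frac1n-\frac{\ln n}{en^2}+O(n^{-2})$, and $\gamma_n$ achieves it up to the error term (Proposition \ref{p:unif}).
\end{itemize}

Section 2 sets out the rules. Sections 3 and 4 contain the two tools behind the lower bounds, a product inequality and a fixed point argument. Sections 5, 6 and 7 prove (A)--(B), (C) and (D), respectively. Section 8 lists some open questions.

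\section{The Showcase Showdown game against a coalition}

There are $n\ge2$ players, and throughout we put $k=n-1$. A \emph{wheel} is a probability distribution on $(0,\infty)$. A \emph{wheel sequence} is an eventually constant sequence $\mu=(\mu_1,\mu_2,\ldots)$ of wheels. The $j$-th spin of each player has distribution $\mu_j$, and all spins are independent. The main case is that of a \emph{single wheel}, $\mu_1=\mu_2=\cdots$. A limit on the number of spins is also covered, by letting all later wheels take the value $2$.

A player \emph{busts} when his total exceeds $1$. His \emph{score} is $0$ if he busts, and his final total otherwise. If $S_j$ denotes the sum of his first $j$ spins, then
\begin{equation}\label{e:finite}
\sum_j\Pr(S_j\le1)<\infty,
\end{equation}
because the spins are positive and eventually identically distributed. In particular, play ends almost surely.

A unit prize is split equally among the players with the highest score, even when that score is $0$. We call the expected amount that a player receives his \emph{share}. For the uniform wheel this is equivalent to Game II.2 of \cite{Bayon}, where a share $s$ corresponds to the expected payoff $(ns-1)/k$.

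A \emph{rule} is a randomized stopping rule that uses only the player's own spins. One player, the \emph{outsider}, follows a rule. His $k$ \emph{rivals} follow a joint \emph{policy}: at each step they either halt, or select one of them who has not bust to spin. The decision may be randomized and may depend on all their previous spins. Neither side observes the spins or the random choices of the other. Continuing the numbering of \cite{Bayon}, we consider two variants.

\begin{enumerate}
\item \textsc{Game iii.1} --- \emph{Free choice of rule}. The outsider may use any rule. His guarantee is
\[
V_n(\mu)=\sup_{\text{rules}}\ \inf_{\text{policies}}\ (\text{outsider's share}).
\]
\item \textsc{Game iii.2} --- \emph{Equilibrium rule}. The outsider uses an \emph{equilibrium rule}, that is, a symmetric Nash equilibrium strategy of the game in which all $n$ players follow rules independently.
\end{enumerate}

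The rivals can each copy the outsider's rule, so $V_n(\mu)\le1/n$.

\section{Coalition policies. A product inequality}

Communication makes the rivals' scores dependent. The following lemma shows that this does not help them to lower the expectation of a product. It is an undiscounted form of the idea behind Whittle's bound for bandit superprocesses \cite{Whittle,Brown,Chawla}, and we include the short proof.

\begin{lem}\label{l:product}
Let $f:[0,1]\to[0,1]$ be a Borel function and let $a\ge0$. Suppose that $\E f(X)\ge a$ for the score $X$ of every rule. Then, under every policy, the rivals' scores satisfy
\[
\E\prod_{i=1}^kf(X_i)\ge a^k.
\]
\end{lem}

\begin{proof}
The state of a player is $(j,t)$ after $j$ spins with total $t\le1$, and $\dagger$ after a bust. Put $f(j,t)=f(t)$ and $f(\dagger)=f(0)$. For a function $g$ of the state, let $Qg$ be its expected value after one more spin, with $Qg(\dagger)=g(\dagger)$. Define
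\[
g_0=f,\qquad g_{m+1}=\min(f,Qg_m).
\]
By backward induction, $g_m(0,0)=\E f(X)$ for some rule that makes at most $m$ spins. Hence $g_m(0,0)\ge a$. The functions $g_m$ decrease to a limit $g$, which satisfies
\[
0\le g\le f,\qquad g\le Qg,\qquad g(0,0)\ge a.
\]
Consider the product of the values of $g$ at the current states of the $k$ rivals. Each step changes one factor, by a spin independent of the past. Since $g\le Qg$ and the other factors are nonnegative, the product is a bounded submartingale. It starts at $g(0,0)^k\ge a^k$, and its final value is at most $\prod_if(X_i)$.
\end{proof}

Our extremal examples all use the same policy, a version of the ascending procedure in the balloon popping problem of \cite{Balloon}. Let $k\ge2$. In the \emph{elimination policy}, as long as at least two rivals have not bust, one of them with the lowest total spins. They halt when a single \emph{survivor} remains. Let $M$ be his total.

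Imagine that each rival has an infinite sequence of spins, and let $K_i$ be the largest of its partial sums, including $0$, that does not exceed $1$. A rival who busts does so from the total $K_i$, which was then the lowest. Therefore
\begin{equation}\label{e:elim}
K_i\le M\quad\text{for every rival $i$ other than the survivor.}
\end{equation}
An outsider with score $X$ has share at most $\Pr(X\ge M)$.

We shall also use the function
\[
G(\lambda)=\Bigl(1-\frac\lambda n\Bigr)^{k-1}\Bigl(1+\frac{(k-1)\lambda}n\Bigr),\qquad 0\le\lambda\le n.
\]
It is the probability of at most one success in $k$ independent trials of probability $\lambda/n$. Both $\lambda(1-\lambda/n)^{k-1}$ and the last factor increase on $[0,1]$, so
\begin{equation}\label{e:G}
\lambda G(\lambda)\le G(1)=nv_n\qquad(0\le\lambda\le1).
\end{equation}

\section{The rank of a score}

Fix a rule with score $X$. For $x,z\in[0,1]$ define its \emph{rank function}
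\[
U(x,z)=\Pr(X>x)+z\Pr(X=x).
\]
Good scores have small rank, and $z$ serves to break ties. Below, $\zeta,\zeta_1,\ldots,\zeta_k$ are uniform on $[0,1]$ and independent of each other and of everything else.

\begin{lem}\label{l:rank}
The rank function has the following properties.
\begin{itemize}
\item[i)] $U(X,\zeta)$ is uniform on $[0,1]$.
\item[ii)] If the outsider uses this rule and the rivals obtain scores $X_1,\ldots,X_k$, his share is $\E\min_iU(X_i,\zeta_i)$.
\item[iii)] Against $k$ independent users of this rule, a score $x$ earns the share $\E(1-U(x,\zeta))^k$.
\end{itemize}
\end{lem}

\begin{proof}
Part i) is the usual randomized probability integral transform. For ii), condition on the rivals' scores, and suppose that their maximum $x$ is attained $d$ times. The minimum of $d$ independent uniform variables has mean $1/(d+1)$. The conditional expectation of $\min_iU(X_i,\zeta_i)$ is thus $\Pr(X>x)+\Pr(X=x)/(d+1)$, which is the outsider's conditional share. For iii), put $a=\Pr(X=x)$ and $b=\Pr(X<x)$. The share is
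\[
\sum_{d=0}^k\binom kd\frac{a^db^{k-d}}{d+1}=\int_0^1(b+ta)^k\,dt.\qedhere
\]
\end{proof}

The next lemma supplies the outsider's rule. In the terminology of \cite{Nutz}, it is a mean field equilibrium of a contest that pays $(1-u/c)^+$ for the rank $u$.

We use Ky Fan's inequality \cite{Fan}. Let $C$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $\Phi:C\times C\to\mathbb R$ is lower semicontinuous in its first variable and concave in its second, then some $p\in C$ satisfies $\sup_q\Phi(p,q)\le\sup_q\Phi(q,q)$.

\begin{lem}\label{l:fan}
For every $c\in(0,1]$ there is a rule whose rank function satisfies
\[
\E\min\bigl(1,U(X',\zeta)/c\bigr)\ge1-c/2
\]
for the score $X'$ of every rule.
\end{lem}

\begin{proof}
Consider the separable Hilbert space of sequences $p=(p_j)_{j\ge1}$, where $p_j$ is a function of the first $j$ spins and $\sum_j\E p_j^2<\infty$. Let $C$ be the subset defined by
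\[
p_j\ge0,\qquad p_j=0\text{ on }\{S_j>1\},\qquad\sum_jp_j\le1.
\]
It is convex, closed and bounded, hence compact and metrizable in the weak topology.

Every rule gives an element of $C$: let $p_j$ be the conditional probability, given the spins, of stopping after spin $j$ without having bust. Conversely, $p\in C$ is realized by drawing a uniform number and stopping as soon as $p_1+\cdots+p_j$ exceeds it, spinning until a bust if this never happens. Denote the resulting score and rank function by $X_p$ and $U_p$. For a Borel set $B\subset(0,1]$,
\[
\Pr(X_p\in B)=\sum_j\E\bigl[p_j\mathbf 1_{\{S_j\in B\}}\bigr].
\]
By \eqref{e:finite}, this is a continuous linear function of $p$. Thus the distribution of $X_p$ is affine in $p$, and $U_p(x,z)$ is weakly continuous in $p$ for each $(x,z)$. Put
\[
\Phi(p,q)=1-\E\min\bigl(1,U_p(X_q,\zeta)/c\bigr).
\]
This function is affine in $q$, and weakly continuous in $p$ by dominated convergence. Lemma \ref{l:rank} i) gives $\Phi(q,q)=c/2$ for all $q$, and Ky Fan's inequality completes the proof.
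\end{proof}

\section{Game III.1. Free choice of rule}

\begin{prop}\label{p:lower}
For every $n\ge2$ and every wheel sequence, the outsider has a rule whose share against every policy is at least $v_n$.
\end{prop}

\begin{proof}
Take the rule of Lemma \ref{l:fan} with $c=2/n$, and let
\[
f(x)=\E\min\bigl(1,U(x,\zeta)/c\bigr).
\]
Lemma \ref{l:product} applies to $f$ with $a=1-1/n$. The minimum of numbers in $[0,1]$ is at least their product. By Lemma \ref{l:rank} ii), the outsider's share is therefore
\begin{align*}
\E\min_iU(X_i,\zeta_i)&\ge c\,\E\prod_{i=1}^k\min\bigl(1,U(X_i,\zeta_i)/c\bigr)\\
&=c\,\E\prod_{i=1}^kf(X_i)\ \ge\ \frac2n\Bigl(1-\frac1n\Bigr)^k.\qedhere
\end{align*}
\end{proof}

\begin{rem}
For an atomless wheel on $(0,1]$, a simpler defence is to aim at a threshold that is passed without a bust with probability $1/n$. Each rival passes it with probability at most $1/n$, even if he knows it. This argument gives $\frac1n(1-\frac1n)^{k}$, exactly half of $v_n$.
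\end{rem}

For $n=2$ we obtain $V_2(\mu)=1/2$ for every $\mu$. In the rest of this section we assume $n\ge3$, and construct wheels for which Proposition \ref{p:lower} is sharp.

\subsection{Two wheels}

In the first example, every spin after the first is a fair bet on a suitable scale. On that scale, the first spin approximately follows the equilibrium distribution of the driftless contest of Seel and Strack \cite{Seel}.

\begin{prop}\label{p:two}
For every $n\ge3$, the infimum of $V_n(\mu)$ over the wheel sequences with $\mu_2=\mu_3=\cdots$ equals $v_n$.
\end{prop}

\begin{proof}
Fix $\rho\in(0,1)$ and a large integer $b$. Put $N=2b$ and measure totals in units of $1/N$, so that a player busts above $N$. Let $x_j=\rho^{\,b-j}$.

Let $\xi$ have distribution function $\beta(x)=\min(1,x^{1/k})$ for $x\ge0$, so that $\E\xi=1/n$. The first spin is distributed as $J=\min\{j\ge1:x_j\ge\xi\}$. Then $J\le b$ and
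\[
\xi\le x_J\le x_1+\xi/\rho.
\]
Each later spin equals $1$ with probability $\rho$, and $N+1$ otherwise. The rivals use the elimination policy. By \eqref{e:elim}, $M\ge1$, so the survivor has made his first spin.

Let $1\le j<N$ and $x=x_{j+1}$. For a given rival, $\Pr(K>j\mid J)=\min(1,x_J/x)$. Hence $B:=\Pr(J\le j)\le\beta(x)$ and
\[
A:=\Pr(K\le j)\le\alpha(x):=\E(1-\xi/x)^+=
\begin{cases}\frac kn\,x^{1/k}&\text{if }x\le1,\\[0.3em]1-\frac1{nx}&\text{if }x\ge1.\end{cases}
\]
If $M\le j$, then $k-1$ rivals have $K\le j$ and the remaining one has $J\le j$. So
\[
\Pr(M\le j)\le A^k+k(B-A)A^{k-1}.
\]
The right-hand side is nondecreasing in each variable on $0\le A\le B\le1$. We may therefore replace $B$ by $\beta(x)$, and then $A$ by $\alpha(x)$.

$\bullet$ If $x\le1$, then $k(\beta-\alpha)=\alpha$, and the result is $2\alpha(x)^k=nv_nx$.

$\bullet$ If $x\ge1$, the result is $G(1/x)$, which is at most $nv_nx$ by \eqref{e:G}.

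In both cases $\Pr(M\le j)\le nv_nx_j/\rho$. This also holds for $j=N$ when $b$ is large, because $x_N\to\infty$.

Now assign to the outsider the value $x_j$ when his total is $j$, and $0$ after a bust. From the first spin onwards this is a bounded supermartingale, since $\rho x_{j+1}=x_j$. A score of $0$ earns nothing. Thus the share of every rule is at most
\[
\frac{nv_n}\rho\,\E x_J\le\frac{nv_n}\rho\Bigl(\rho^{\,b-1}+\frac1{n\rho}\Bigr).
\]
Let $b\to\infty$ and then $\rho\to1$. The reverse inequality is Proposition \ref{p:lower}.
\end{proof}

\subsection{A single wheel}

With a single wheel, the random start and the fair bets must come from the same distribution. We use many small steps and a rare long step. The long step brings the player to a nearly uniform position below the limit, and its next occurrence makes him bust. The small steps are spread over many scales, so that the outsider cannot profit from landing very close to the limit. They follow a truncated Sibuya distribution \cite{Sibuya}.

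The \emph{renewal sequence} of a positive integer random variable $W$ is the sequence of probabilities $u_r$ that a random walk started at $0$, with steps distributed as $W$, visits $r$. Thus $u_0=1$, $u_r=0$ for $r<0$, and $u_r=\E u_{r-W}$ for $r\ge1$. If $W$ is bounded and $\Pr(W=1)>0$, the renewal theorem \cite[Chapter XIII]{Feller} gives $u_r\to1/\E W$.

\begin{lem}\label{l:sibuya}
Let $0<\delta<1/2$ and let $R\ge2$ be an integer. Define $W\in\{1,\ldots,R\}$ by
\[
\Pr(W>j)=\prod_{i=1}^j\frac{i-1+\delta}i\qquad(0\le j<R),
\]
and put $m(r)=\E\min(W,r)$. Then
\[
u_r\,m(r+1)\ge1-2\delta^2\qquad\text{for all }r\ge0.
\]
Moreover, $\E W\to\infty$ as $R\to\infty$ with $\delta$ fixed.
\end{lem}

\begin{proof}
Up to degree $R-1$, the generating function of $\Pr(W>j)$ is $(1-z)^{-\delta}$. Conditioning on the last point visited in $[0,r]$ gives $\sum_{j=0}^ru_j\Pr(W>r-j)=1$. So, up to the same degree, the generating functions of $u_r$ and $m(r+1)$ are $(1-z)^{\delta-1}$ and $(1-z)^{-\delta-1}$. For $r<R$ this yields
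\[
u_r=\prod_{i=1}^r\Bigl(1-\frac\delta i\Bigr),\qquad m(r+1)=\prod_{i=1}^r\Bigl(1+\frac\delta i\Bigr).
\]
Their product is at least $1-\delta^2\sum_ii^{-2}\ge1-2\delta^2$.

For $r\ge R$, the number $u_r$ is a convex combination of the preceding $R$ terms. By induction $u_r\ge u_{R-1}$, while $m(r+1)=m(R)$, so the inequality persists. Finally, $\E W=m(R)=\prod_{i<R}(1+\delta/i)\to\infty$.
\end{proof}

\begin{prop}\label{p:one}
For every $n\ge3$, the infimum of $V_n(\mu)$ over single wheels on $(0,1]$ is at most $e^{1/(8(n-2))}v_n$.
\end{prop}

\begin{proof}
Take $W$, $u_r$ and $m(r)$ from Lemma \ref{l:sibuya}, and put $w=\E W$. For integers $N>T>R$, let $\varepsilon=kw/(T+kw)$. Let $Z$ equal $T$ with probability $\varepsilon$, and be distributed as $W$ otherwise. Since $\varepsilon T=k(1-\varepsilon)w$, we have
\[
\E Z=n(1-\varepsilon)w.
\]
The wheel is the distribution of $Z/N$. We measure totals in units of $1/N$, and call $N-t$ the \emph{distance} of a total $t$. Let $\bar u_r$ be the renewal sequence of $Z$. For $0\le r<T$ put
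\[
\lambda_r=\frac{m(r)}w,\qquad y_r=\frac{kr}T,\qquad
A_r=1-\frac{\E\min(Z,r)}{\E Z}=1-\frac{\lambda_r+y_r}n.
\]
The rivals use the elimination policy. We shall let $N\to\infty$, $T\to\infty$, $R\to\infty$ and $\delta\to0$, in this order.

\medskip
\textbf{A}) \emph{A bound for every rule.} Let $H(r)=\Pr(M\le N-r)$. Each $K_i$ exceeds $N-T$, and so does $M$ by \eqref{e:elim}. Hence a score of $0$ earns nothing, and $H(r)=0$ for $r\ge T$. Stopping at distance $r$ earns at most $H(r)$. The value of $\bar u$ at the outsider's current distance is a bounded supermartingale that starts at $\bar u_N$. Therefore
\begin{equation}\label{e:A}
V_n(\mu)\le\bar u_N\max_{0\le r<T}\frac{H(r)}{\bar u_r}.
\end{equation}

\textbf{B}) \emph{The coalition's score.} Fix $r<T$. The distance of $K_i$ equals $s$ with probability $\bar u_{N-s}\Pr(Z>s)$. By the renewal theorem, $\Pr(K_i\le N-r)\to A_r$ as $N\to\infty$.

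Suppose that $M\le N-r$. Then $K_i\le N-r$ for all rivals except possibly the survivor. If he is an exception, his infinite sequence of spins contains a step from a distance $s\ge r$ to a distance in $[0,r)$. Since $M$ is one of his partial sums, $s\le N-M<T$. The length of this step is thus less than $T$, and so at most $R$.

For a given length $z$, the possible distances $s$ are those with $\max(r,z)\le s<r+z$, and there are $\min(r,z)$ of them. The probability that a given rival has such a step therefore tends to $(1-\varepsilon)m(r)/\E Z=\lambda_r/n$. The rivals' sequences are independent, so
\begin{equation}\label{e:B}
\limsup_{N\to\infty}H(r)\le A_r^{k-1}\Bigl(A_r+\frac{k\lambda_r}n\Bigr).
\end{equation}

\textbf{C}) \emph{The renewal sequence of $Z$.} Let $\tau_r$ be the number of steps that the $W$-walk needs to reach or pass $r$. A $Z$-walk can visit $r<T$ only if it has taken no long step. Hence
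\[
\bar u_r=\E\bigl[(1-\varepsilon)^{\tau_r};\ \text{the $W$-walk visits }r\bigr]\qquad(r<T).
\]
By the strong law of large numbers, $\max_{r<T}|\tau_r-r/w|/T\to0$ almost surely as $T\to\infty$. Also $T\ln(1-\varepsilon)\to-kw$. Bounded convergence now gives
\[
\max_{r<T}|\bar u_r-e^{-y_r}u_r|\to0.
\]
By Lemma \ref{l:sibuya}, $e^{-y_r}u_r\ge e^{-k}(1-2\delta^2)/w$, so the relative error tends to $0$ as well. Thus, uniformly in $r<T$ as $T\to\infty$,
\begin{equation}\label{e:C}
\frac1{\bar u_r}\le(1+o(1))\,\frac{e^{y_r}m(r+1)}{1-2\delta^2}.
\end{equation}

\textbf{D}) \emph{Conclusion.} Combine \eqref{e:A}, \eqref{e:B} and \eqref{e:C} with $\bar u_N\to1/\E Z$. As $T\to\infty$, we obtain
\[
\limsup_{N\to\infty}nV_n(\mu)\le\frac{1+o(1)}{1-2\delta^2}\max_{r<T}D_r,
\qquad D_r=e^{y_r}\frac{m(r+1)}wA_r^{k-1}\Bigl(A_r+\frac{k\lambda_r}n\Bigr).
\]

$\bullet$ If $r<R$, then $y_r\to0$ as $T\to\infty$, and $m(r+1)/w\le\lambda_r+1/w$. By \eqref{e:G}, the limit of $D_r$ is at most
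\[
(\lambda_r+1/w)\,G(\lambda_r)\le nv_n+1/w.
\]

$\bullet$ If $R\le r<T$, then $\lambda_r=m(r+1)/w=1$. Writing $y=y_r\in[0,k)$, we get
\[
D_r=nv_n\,e^y\Bigl(1-\frac yk\Bigr)^{k-1}\Bigl(1-\frac y{2k}\Bigr).
\]
The inequality $\ln(1-t)\le-t-t^2/2$ gives
\[
\ln\frac{D_r}{nv_n}\le\frac y{2k}-\frac{(k-1)y^2}{2k^2}\le\frac1{8(k-1)}.
\]

Hence the infimum of $nV_n(\mu)$ is at most $\bigl(nv_ne^{1/(8(k-1))}+1/w\bigr)/(1-2\delta^2)$. Let $R\to\infty$, so that $w\to\infty$, and then $\delta\to0$.
\end{proof}

\begin{cor}
As $n\to\infty$, the infimum of $nV_n(\mu)$ over single wheels tends to $2/e$.
\end{cor}

\begin{rem}
Proposition \ref{p:one} also holds for wheels with a density. Replace $Z/N$ by $(Z+\eta)/(N+\frac12)$, where $\eta$ is independent and uniform on $[0,\frac1{2N}]$. This changes neither the moment of a bust nor the order of distinct integer totals. The rivals can ignore $\eta$, and the proof already counts equal integer totals as a win for the outsider.
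\end{rem}

Table \ref{t:bounds} lists the bounds as fractions of the fair share. For $n=3$, the trivial bound $V_n(\mu)\le1/n$ is the better upper bound in the last row.

\begin{table}[h]
\centering\small
\caption{Approximate infimum of $nV_n(\mu)$. For a single wheel it lies between the two rows.}
\label{t:bounds}
\begin{tabular}{lcccccccc}
$n$&3&4&5&6&7&8&9&10\\\hline
Two wheels&.8889&.8438&.8192&.8038&.7931&.7854&.7795&.7748\\\hline
One, at most&1&.8982&.8541&.8293&.8132&.8019&.7935&.7870\\\hline
\end{tabular}
\end{table}

\section{Game III.2. Equilibrium rule}

An outsider who does not suspect collusion may simply play an equilibrium rule. He still keeps a constant fraction of the fair share, but in the worst case a smaller one.

\begin{prop}\label{p:nash}
For every $n\ge2$ and every wheel sequence, the share of any equilibrium rule against any policy is at least
\[
\ell_n=\frac1k\Bigl(1-\frac1n\Bigr)^k+\frac{k-1}{k^2}\int_1^n\Bigl(1-\frac\lambda n\Bigr)^k\lambda^{-1-1/k}\,d\lambda.
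\]
Moreover, $n\ell_n\to\kappa$ as $n\to\infty$.
\end{prop}

\begin{proof}
Let $U$ be the rank function of the equilibrium rule. No deviation earns more than $1/n$. By Lemma \ref{l:rank} iii), this means that $\E(1-U(X',\zeta))^k\le1/n$ for the score $X'$ of every rule. For $\lambda\ge1$, put
\[
f_\lambda(x)=\E\bigl(1-\lambda(1-U(x,\zeta))^k\bigr)^+.
\]
Then $\E f_\lambda(X')\ge(1-\lambda/n)^+$ by Jensen's inequality. Let $Y=1-\min_iU(X_i,\zeta_i)$. Bounding a minimum by a product and applying Lemma \ref{l:product}, we get
\begin{equation}\label{e:lambda}
\E(1-\lambda Y^k)^+\ge\E\prod_{i=1}^kf_\lambda(X_i)\ge\bigl((1-\lambda/n)^+\bigr)^k.
\end{equation}
Direct integration shows that, for $y\in[0,1]$,
\[
1-y=\frac{1-y^k}k+\frac{k-1}{k^2}\int_1^\infty(1-\lambda y^k)^+\lambda^{-1-1/k}\,d\lambda.
\]
The outsider's share is $\E(1-Y)$, so \eqref{e:lambda} shows that it is at least $\ell_n$. The limit follows by dominated convergence, since $(1-\lambda/n)^k\le e^{-\lambda/2}$ on $[1,n]$.
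\end{proof}

The matching example is a discrete version of the game of boldness of Henig and O'Neill \cite{Henig}.

\begin{prop}\label{p:nashsharp}
For each $n\ge3$ there is a single wheel with two values for which equilibrium rules exist, and each of them has share at most $(\kappa+o(1))/n$ against the elimination policy, as $n\to\infty$.
\end{prop}

\begin{proof}
Fix $n$, let $N$ be large, and put $\rho=1-N^{-1/2}$. The wheel gives $1/N$ with probability $\rho$, and $2$ otherwise. Measure scores in units of $1/N$. A rule amounts to a lottery over plans $j\in\{0,\ldots,N\}$, where plan $j$ scores $j$ with probability $\rho^j$, and $0$ otherwise. The game is finite and symmetric, so it has a symmetric equilibrium \cite{Nash}.

Let $X$ be the score of any equilibrium rule. Put $F(j)=\Pr(X\le j)$ and $a_j=\Pr(X=j)$. Against $k$ users of this rule, the score $j$ earns
\[
h(j)=\int_0^1(F(j)-ta_j)^k\,dt\le F(j)^k-a_j^k/n.
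\]
Plan $1$ earns at least $\rho F(0)^k$ and at most $1/n$. Hence $h(0)=F(0)^k/n\le1/(\rho n^2)$. If $j\ge1$ and $a_j>0$, then plan $j$ earns exactly $1/n$, and so
\begin{equation}\label{e:support}
\rho^jF(j)^k\ge\theta:=\frac1n-\frac1{\rho n^2}.
\end{equation}
If also $j<N$, comparing plans $j$ and $j+1$ gives $\rho F(j)^k\le h(j)$, whence $a_j^k\le n(1-\rho)$. In addition, $a_N\le\rho^N$. Thus $\max_{j\ge1}a_j\le\eta_N$, where $\eta_N$ does not depend on the equilibrium and tends to $0$ as $N\to\infty$.

Given $j\ge1$, apply \eqref{e:support} at the first atom of $X$ in $[j,N]$. Using $1-e^{-t}\le t$, we obtain
\[
\Pr(X\ge j)\le\eta_N+\frac1k\ln^+\frac{\rho^j}\theta,
\]
where $\ln^+=\max(\ln,0)$. The inequality is trivial if there is no such atom.

By \eqref{e:elim}, $M$ is at least the second largest $K_i$. As $N\to\infty$, the variables $\rho^{K_i}$ converge in distribution to independent uniform variables on $[0,1]$. Let $B$ be the second smallest of these limits, so that $\Pr(B>\lambda/n)=G(\lambda)$. Also $\Pr(M=0)\to0$ and $\theta\to k/n^2$. Uniformly over the equilibria,
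\[
\limsup_{N\to\infty}\Pr(X\ge M)\le\frac1k\,\E\ln^+\frac{n^2B}k=\frac1k\int_{k/n}^n\frac{G(\lambda)}\lambda\,d\lambda.
\]
As $n\to\infty$, $G(\lambda)$ tends to $(1+\lambda)e^{-\lambda}$ and is bounded by $(1+\lambda)e^{-\lambda/3}$. The last integral therefore tends to $\kappa$. It remains to choose $N$ large enough for each $n$.
\end{proof}

\begin{rem}
On these same wheels, Proposition \ref{p:lower} provides a rule that secures more than $2/(en)$. For large $n$, the outsider can thus raise his guarantee by more than a quarter by leaving the equilibrium.
\end{rem}

\section{The uniform wheel}

Now let $\mu$ be the single wheel that is uniform on $[0,1]$, and put $\bP(x)=1-e^x(1-x)$. We use three results of \cite{Bayon} (Lemma 2 and Propositions 1 and 6 of the arXiv version).
\begin{itemize}
\item The rule with threshold $a$, which spins until the total exceeds $a$, has a score with density $e^a$ on $[a,1]$ and mass $\bP(a)$ at $0$. In particular, $\Pr(K_i\le x)=\bP(x)$.
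\item If the payoff is a nondecreasing function of the score, some threshold rule is optimal.
\item The threshold $\gamma_n\in(0,1)$ defined by $\bP(\gamma_n)^k=1/(1+ke^{\gamma_n})$ is an equilibrium rule.
\end{itemize}

\begin{prop}\label{p:unif}
For the uniform wheel, $V_n(\mu)<1/n$ for every $n\ge3$, and
\[
V_n(\mu)=\frac1n-\frac{\ln n}{en^2}+O(n^{-2}).
\]
The threshold $\gamma_n$ secures $V_n(\mu)-O(n^{-2})$ against every policy.
\end{prop}

\begin{proof}
\textbf{A}) \emph{The strict inequality.} Let all rivals first play the threshold $\gamma_n$, with best score $M_0$. If they halt now, every rule has share at most $1/n$. Suppose instead that, when at least two of them have not bust, the second best spins once more. Call the new best score $M_1$.

Then $M_1\ge M_0$, and the two vanish together. Also $\Pr(M_1<x)<\Pr(M_0<x)$ for $\gamma_n<x<1$. So every threshold $a<1$ earns strictly less than before. A rule that always scores $0$ earns $\Pr(M_1=0)/n<1/n$. Since some threshold rule is a best reply, $V_n(\mu)<1/n$.

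\medskip
\textbf{B}) \emph{Reduction to one variable.} Under any policy, the rivals' best score is at most $\max_iK_i$. The threshold $a$ therefore secures at least
\[
I(a)=e^a\int_a^1\bP(x)^k\,dx.
\]
Under the elimination policy, $M>0$. Suppose that $M\le x$ and that the survivor has $K>x$. Then his sequence of spins steps from some $y\in[M,x]$ into $(x,1]$, and all the other $K_i$ are at most $y$. The positive partial sums have renewal density $\sum_{j\ge1}y^{j-1}/(j-1)!=e^y$ on $(0,1)$, so
\[
\Pr(M\le x)\le\bP(x)^k+k(1-x)\int_0^xe^y\bP(y)^{k-1}\,dy.
\]
As $\bP(y)\le y$, the integral of the last term over $x\in[0,1]$ is at most
\[
\frac{ek}2\int_0^1y^{k-1}(1-y)^2\,dy=\frac e{n(n+1)}.
\]
A threshold is again a best reply, and hence $V_n(\mu)=\max_aI(a)+O(n^{-2})$.

Next, $\bP'(x)=xe^x$ satisfies $0\le1-\bP'(x)/e\le2(1-x)$, and $\int_0^1x^k(1-x)\,dx=O(n^{-2})$. Uniformly in $a$, it follows that
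\[
nI(a)=\varphi(a)+O(1/n),\qquad\varphi(a)=e^{a-1}\bigl(1-\bP(a)^n\bigr).
\]

\textbf{C}) \emph{The maximum of $\varphi$.} Put $t=1-a$ and $L=\ln n/(en)$. At $a=\gamma_n$ we have $1/(en)\le\bP(a)^k\le1/n$. Hence $te^{1-t}=1-\bP(a)\le\ln(en)/k$, which gives $t\le L+O(1/n)$. Therefore
\[
\varphi(\gamma_n)\ge(1-t)(1-1/n)\ge1-L-O(1/n).
\]
For the upper bound, let $a$ be arbitrary.

$\bullet$ If $t\ge L$, then $\varphi(a)\le e^{-L}=1-L+O(1/n)$.

$\bullet$ If $t<L$ and $n$ is large, then $\bP(a)^n\ge(1-et)^n\ge\frac12e^{-net}$. So
\[
\varphi(a)\le1-\bigl(t+\tfrac14e^{-net}\bigr)+O(1/n).
\]
The minimum of the bracket over all real $t$ is $(1+\ln(en/4))/(en)\ge L$.

Thus $\max_a\varphi(a)$ and $\varphi(\gamma_n)$ both equal $1-L+O(1/n)$, which proves the remaining claims.
\end{proof}

\section{Conclusions and future perspectives}

Communication among the rivals denies the outsider his fair share already with three players and the uniform wheel. For that wheel the relative loss is only of order $(\ln n)/n$, and the Nash threshold of \cite{Bayon} is a nearly optimal defence. Neither feature extends to all wheels. As $n\to\infty$, the worst-case fraction of the fair share is $2/e$ under the best defence and $\kappa$ under equilibrium play.

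We leave the following questions open.
\begin{enumerate}
\item What is the exact infimum of $V_n(\mu)$ over single wheels for a fixed $n\ge3$? Our bounds differ by a factor $1+O(1/n)$.
\item Suppose that each rival must finish his turn before the next one starts, as in Game I of \cite{Bayon}, while the outsider still spins in private. Our lower bounds remain valid, but the elimination policy is no longer available. What are the sharp constants?
\item What share can a communicating team of $m\ge2$ players secure against a larger team, for every wheel?
\end{enumerate}

\end{document}
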